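# ONE REMAINDER SUFFICES: A SHORT PROOF OF THE FED3DLORA STATIONARITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fed3DLoRA combines low-rank adapters by a matrix-weighted consensus followed by rank truncation. Its main theorem bounds the average squared gradient norm of the iterates. The original proof estimates three inner products and a second moment separately, and then balances them through the step size. We give a shorter, self-contained proof. Only the noise of the client mean is centred, and every other error is collected in one random remainder. The triangle inequality bounds this remainder, and completing a square shows that no further estimate of the server step is needed. The argument proves the theorem at full strength and improves it: the admissible step is at least four times larger, the non-vanishing term is halved, and the term proportional to the step involves only the variance of the client mean.

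## 1 INTRODUCTION

The server step of Fed3DLoRA (Anonymous, 2026) differs from a gradient step in four ways. The mean client update is biased, it is noisy, the consensus moves away from it, and truncation changes the result again. Theorem 1 of that paper shows that the iterates nevertheless approach stationarity, up to an explicit residual term.

The existing proof estimates these errors twice, once in the linear term of the smoothness inequality and once in the quadratic term. General results on biased stochastic gradients also ask for two estimates of the step: its bias and variance (Ajalloeian & Stich, 2020), or its alignment with the gradient and its second moment (Demidovich et al., 2023). The second estimate is awkward here, because the truncation error depends on the noise and may grow with the gradient.

We remove the second estimate. Completing the square is a standard device for inexact gradients (§5). We apply it before taking expectations, to the server step with only the noise of the client mean taken out. The paper makes three contributions.

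(1) We reduce the analysis of a round to one mean-square bound on one remainder.

(2) We prove the required bound on the consensus directly from its normal equation. The argument also gives the original constants for diagonal metrics, without the Bhatia–Davis inequality or a maximisation.

(3) We obtain the original theorem with smaller constants and a weaker step-size condition. No result of the original paper and no convergence theorem is used.

## 2 FEDERATED FINE-TUNING SYSTEM

**Objective.** The adapter $X$ is a finite collection of matrices, grouped into projection families, and $f(X)$ is the training loss. We write $\|\cdot\|$ for the Euclidean norm, which on adapters is the Frobenius norm over all matrices. The initial adapter $X^0$ is fixed.

**Server step.** In round $t$, a cohort of clients supplies updates $\mathcal D_k$ with weights $w_k\ge0$ summing to one. Their mean is $\bar{\mathcal D}=\sum_kw_k\mathcal D_k$. We omit the round index on such quantities.

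For each family, the server chooses a linear isometry $\mathcal T$ from $\mathbb R^p$ into the space of that family. It forms cores $g_k=\mathcal T^*\mathcal D_k$, their mean $\bar g=\sum_kw_kg_k$, and symmetric metrics satisfying

$$\lambda I\preceq M_k\preceq(\lambda+\bar c)I,\qquad\lambda>0. \tag{1}$$

Fed3DLoRA takes $M_k=\lambda I+\mathrm{Diag}(q_k)+\mu v_kv_k^\top$ with $0\le q_k[i]\le c$, $\mu\ge0$ and $\|v_k\|\le1$, so (1) holds with $\bar c=c+\mu$. For our purposes, $\mathcal T$ and the $M_k$ may depend on the updates in any measurable way. Family by family, the server computes

$$g^\star=\Big(\sum_kw_kM_k\Big)^{-1}\sum_kw_kM_kg_k,\qquad \mathcal D^\star=\bar{\mathcal D}+\mathcal T(g^\star-\bar g). \tag{2}$$

The next iterate is $X^{t+1}=X^t+\mathcal D^\star+e$, where $e$ is the error of rank truncation.

**The bound to be proved.** Assumptions 1–3 (Appendix A.1) are those of the original paper. They involve a smoothness constant $L_f$, a lower bound $f^\star$, an effective step $\bar\eta$, bias constants $(\beta,B)$, a variance $\sigma^2$, a dispersion $D^2$ and a relative truncation error $\vartheta$. The consensus enters through a constant $\chi$. The original paper takes $\chi^2=(\lambda+\bar c)/\lambda$ in general, and $\chi^2=\min\{c^2/(4\lambda(\lambda+c)),\,1/\min_kw_k-1\}$ when $\mu=0$. Put

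$$\omega=\beta+\vartheta(1+\beta),\qquad\theta=(1+\vartheta)(B+\chi D)+\vartheta\sigma,\qquad\Psi=(1+\vartheta)^2(2B^2+\sigma^2+\chi^2D^2).$$

Theorem 1 of Anonymous (2026) asserts that, if $\omega<1$ and $\bar\eta\le(1-\omega)/\big(8L_f(1+\vartheta)^2(1+\beta)^2\big)$, then

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X^t)\|^2\le\frac{2(f(X^0)-f^\star)}{(1-\omega)\bar\eta T}+\frac{2L_f\bar\eta\,\Psi}{1-\omega}+\frac{2\theta^2}{(1-\omega)^2}. \tag{3}$$

## 3 THE ONE-REMAINDER ARGUMENT

We first split the server step (§3.1) and then state the resulting bounds (§3.2).

### 3.1 NOISE AND REMAINDER

Let $\mathbb E_t$ denote expectation given $X^t$, and abbreviate $\nabla=\nabla f(X^t)$. Define the *noise* $\xi$ and the *remainder* $z$ by

$$\xi=\frac{\bar{\mathcal D}-\mathbb E_t\bar{\mathcal D}}{\bar\eta},\qquad X^{t+1}=X^t+\bar\eta\,(z-\nabla+\xi). \tag{4}$$

The remainder contains the bias, the consensus deviation and the truncation error. It need not be centred, and it may be correlated with $\xi$. It enters the descent inequality through the identity

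$$\langle\nabla,z-\nabla\rangle+\tfrac12\|z-\nabla\|^2=\tfrac12\|z\|^2-\tfrac12\|\nabla\|^2, \tag{5}$$

which merges the linear and quadratic terms. Only the mean square of $z$ then has to be bounded.

### 3.2 THEORETICAL PROPERTIES

Proposition 1 is deterministic and uses only (1) and (2). Proposition 2 concerns one round, and Theorem 1 concerns the whole run. All three are proved in Appendix A.

**Proposition 1** (Consensus deviation)**.** *In every round,*

$$\|\mathcal D^\star-\bar{\mathcal D}\|^2\le\chi_0^2\sum_kw_k\|\mathcal D_k-\bar{\mathcal D}\|^2,\qquad\chi_0^2=\frac{\bar c^{\,2}}{4\lambda(\lambda+\bar c)}.$$

*For diagonal metrics, $\chi_0^2$ may be taken to be the smaller of this value and $1/\min_kw_k-1$.*

From now on, $\chi$ is any constant with $\chi\ge\chi_0$ in every round. This covers both choices in §2: the general one is at least $2\chi_0$, and the diagonal one equals $\chi_0$.

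**Proposition 2** (Remainder bound)**.** *Under Assumptions 2 and 3, $\big(\mathbb E_t\|z\|^2\big)^{1/2}\le\omega\|\nabla\|+\theta$.*

**Theorem 1** (Stationarity bound)**.** *Suppose that Assumptions 1–3 hold, $\omega<1$ and $\bar\eta\le1/(2L_f)$. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(X^t)\|^2\le\frac{2(f(X^0)-f^\star)}{(1-\omega)\bar\eta T}+\frac{2L_f\bar\eta\,\sigma^2}{1-\omega}+\frac{\theta^2}{(1-\omega)^2}. \tag{6}$$

The original theorem follows term by term. Its step-size condition implies $\bar\eta\le1/(8L_f)$, and $\sigma^2\le\Psi$, so (6) implies (3).

## 4 EVALUATION

**Comparison with the original proof.** Table 1 lists what each argument has to establish. The original proof bounds the second moment of the step by an expression containing $\|\nabla\|^2$, and it chooses the step size to absorb that term. This estimate does not occur in our proof, and the step-size condition no longer depends on $\beta$ or $\vartheta$.

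Table 1: The two proofs, including their bounds on the consensus.

| | Anonymous (2026) | This paper |
|---|---|---|
| Estimates of the server step | three inner products and a second moment | one mean-square bound |
| How they are combined | Young's inequality and absorption through the step size | identity (5) and convexity of the square |
| Constant $c^2/(4\lambda(\lambda+c))$ | separate argument, using Bhatia–Davis and a maximisation | special case of the general bound |
| Condition on $L_f\bar\eta$ | at most $(1-\omega)/\big(8(1+\vartheta)^2(1+\beta)^2\big)$ | at most $1/2$ |
| Non-vanishing term | $2\theta^2/(1-\omega)^2$ | $\theta^2/(1-\omega)^2$ |

**Comparison with general results.** We know of no other written proof of (3), but three general results suggest routes to it.

- Lemma 3 of Ajalloeian & Stich (2020) centres the whole step. Its bias hypothesis already calls for the work in Propositions 1 and 2. One must then also bound the variance of the truncated consensus in terms of its mean, and the lemma has a descent argument of its own.
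- The theorem of Demidovich et al. (2023) assumes an inner-product bound and a second-moment bound. Verifying these is the bulk of the original proof.
- Lemma 2 of Li et al. (2021) needs only the total error $z+\xi$. It therefore leaves a non-vanishing term of order $\sigma^2$ even when $\theta=0$, and does not give (3).

## 5 RELATED WORK

The algorithm, the assumptions and the quantities $\omega$ and $\theta$ are due to Anonymous (2026). The closest earlier arguments are the descent lemmas of Ajalloeian & Stich (2020), who complete the square for the conditional mean of the step, and Li et al. (2021), who complete it pathwise for the whole step. Identity (5) is the same device, and our contribution is the choice (4) of what to apply it to. Writing a step as a descent direction plus noise is classical (Bertsekas & Tsitsiklis, 2000). Bounding an aggregate's distance from the mean by the dispersion of its inputs is standard in robust aggregation (Allouah et al., 2023).

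Proposition 1 compares a generalised least-squares estimate with an ordinary one, a question studied by Haberman (1975), and we claim no novelty for the inequality. Its first constant is of Kantorovich–Wielandt type, and the rescaling in its proof is the usual optimal relaxation of Richardson's iteration. Its second constant is a weighted form of the Laguerre–Samuelson inequality (Samuelson, 1968).

## 6 CONCLUSION

Once the noise of the client mean is set aside, the Fed3DLoRA stationarity bound follows from one estimate of what remains. The shorter argument also gives better constants. Like the original, the result is conditional on Assumptions 1–3, which we do not derive from the local optimiser.

## AI USE STATEMENT

A large language model wrote this paper, including its proofs.

## A ASSUMPTIONS AND PROOFS

### A.1 SCOPE AND ASSUMPTIONS

The proofs apply to any recursion of the form described in §2. Assumptions 2 and 3 are required in every round.

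**Assumption 1** (Smoothness)**.** *The loss satisfies $f\ge f^\star$ and is $L_f$-smooth, so that $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac{L_f}2\|Y-X\|^2$ for all $X,Y$.*

**Assumption 2** (Local updates)**.** *For constants $\bar\eta>0$, $\beta\in[0,1)$ and $B,\sigma,D\ge0$:*

*(a) $\mathbb E_t\bar{\mathcal D}=-\bar\eta(\nabla+b)$ with $\|b\|\le\beta\|\nabla\|+B$;*

*(b) $\mathbb E_t\|\bar{\mathcal D}-\mathbb E_t\bar{\mathcal D}\|^2\le\bar\eta^2\sigma^2$;*

*(c) $\mathbb E_t\sum_kw_k\|\mathcal D_k-\bar{\mathcal D}\|^2\le\bar\eta^2D^2$.*

**Assumption 3** (Truncation error)**.** *For a constant $\vartheta\in[0,1)$, $\|e\|\le\vartheta\|\mathcal D^\star\|$.*

### A.2 PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Squared norms add over families, so consider one family. Put $h_k=g_k-g^\star$, $a=\sum_kw_kh_k=\bar g-g^\star$ and $V=\sum_kw_k\|g_k-\bar g\|^2$. The definition (2) and expansion about the mean give, respectively,

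$$\sum_kw_kM_kh_k=0,\qquad\sum_kw_k\|h_k\|^2=\|a\|^2+V.$$

Let $m=\lambda+\bar c/2$. By (1), each $I-M_k/m$ has operator norm at most $\rho=\bar c/(2\lambda+\bar c)<1$. Convexity of the squared norm gives

$$\|a\|^2=\Big\|\sum_kw_k(I-M_k/m)h_k\Big\|^2\le\rho^2\big(\|a\|^2+V\big),$$

which rearranges to $\|a\|^2\le\bar c^{\,2}V/(4\lambda(\lambda+\bar c))$. As $\mathcal T$ is an isometry, $\|\mathcal D^\star-\bar{\mathcal D}\|=\|a\|$ and $\|g_k-\bar g\|\le\|\mathcal D_k-\bar{\mathcal D}\|$. This proves the first claim.

Now let the metrics be diagonal and $w_{\min}=\min_kw_k>0$ (the second claim is empty otherwise). Fix a coordinate $i$, with $a[i]\ge0$ by symmetry. Since $\sum_kw_kM_k[i,i]\,h_k[i]=0$, some $h_j[i]$ is at most $0$. Dropping that term and applying Cauchy–Schwarz,

$$a[i]^2\le\Big(\sum_{k\ne j}w_kh_k[i]\Big)^2\le(1-w_{\min})\sum_kw_kh_k[i]^2.$$

Summing over $i$ gives $\|a\|^2\le(1-w_{\min})(\|a\|^2+V)$, that is, $\|a\|^2\le(1/w_{\min}-1)V$. □

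*Proof of Proposition 2.* Write $\|u\|_t=(\mathbb E_t\|u\|^2)^{1/2}$, which satisfies the triangle inequality. Let $y=(\mathcal D^\star-\bar{\mathcal D})/\bar\eta-b$. By Assumption 2(a) and (4),

$$\mathcal D^\star/\bar\eta=y-\nabla+\xi,\qquad z=y+e/\bar\eta.$$

Proposition 1 and Assumption 2 give $\|y\|_t\le\beta\|\nabla\|+B+\chi D$ and $\|\xi\|_t\le\sigma$. By Assumption 3,

$$\|z\|_t\le\|y\|_t+\vartheta\|y-\nabla+\xi\|_t\le(1+\vartheta)\|y\|_t+\vartheta\big(\|\nabla\|+\sigma\big)\le\omega\|\nabla\|+\theta.\qquad\square$$

### A.3 PROOF OF THEOREM 1

*Proof of Theorem 1.* Apply smoothness to (4), using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. Then use $L_f\bar\eta\le\frac12$ and (5):

$$\begin{aligned}
\frac{f(X^{t+1})-f(X^t)}{\bar\eta}
&\le\langle\nabla,z-\nabla\rangle+L_f\bar\eta\|z-\nabla\|^2+\langle\nabla,\xi\rangle+L_f\bar\eta\|\xi\|^2\\
&\le\tfrac12\|z\|^2-\tfrac12\|\nabla\|^2+\langle\nabla,\xi\rangle+L_f\bar\eta\|\xi\|^2.
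\end{aligned}$$

We have $\mathbb E_t\langle\nabla,\xi\rangle=0$ and $\mathbb E_t\|\xi\|^2\le\sigma^2$. By Proposition 2 and convexity of the square,

$$\mathbb E_t\|z\|^2\le\Big(\omega\|\nabla\|+(1-\omega)\frac{\theta}{1-\omega}\Big)^2\le\omega\|\nabla\|^2+\frac{\theta^2}{1-\omega}.$$

Therefore

$$(1-\omega)\|\nabla f(X^t)\|^2\le\frac2{\bar\eta}\big(f(X^t)-\mathbb E_tf(X^{t+1})\big)+2L_f\bar\eta\sigma^2+\frac{\theta^2}{1-\omega}.$$

Take expectations, which are finite by induction on this inequality because $f\ge f^\star$. Averaging over $t<T$ telescopes the function values. Using $\mathbb Ef(X^T)\ge f^\star$ and dividing by $1-\omega$ gives (6). □

*Remark 1* (The last coefficient is optimal). The following example adapts Remark 5 of Ajalloeian & Stich (2020). Take a single $1\times1$ adapter with $f(x)=x^2/2$, and let every client return the update $-\bar\eta((1-\beta)X^t-B)$ with $B>0$. The assumptions hold with $\sigma=D=\vartheta=0$, and $X^0=B/(1-\beta)$ is a fixed point. The left side of (6) equals $\theta^2/(1-\omega)^2$ for every $T$, while the right side tends to this value. Hence the coefficient $1$ of the last term cannot be lowered under Assumptions 1–3.
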